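# Convex all-at-once regularization for recovering a potential in a simply connected planar domain from data on a boundary arc

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an all-at-once formulation of an inverse problem, the model and the observations are treated as one system for parameter and state. We show that this freedom can be used to make a coefficient problem with local boundary data convex. The unknown is a bounded Schrödinger potential of positive Sobolev regularity in a smooth simply connected planar domain, and the data are measured on an arbitrarily small boundary arc. Given an a priori bound on the potential, of any size, we construct states and a norm for the model residual. For sufficiently small noise, the resulting Tikhonov functional is strongly convex on a ball that contains every admissible potential together with its states. On this ball the regularized all-at-once operator satisfies the tangential cone condition. The Gauss–Newton and Landweber iterations converge from every admissible initial potential. We obtain logarithmic rates for Sobolev potentials, and exact recovery from finitely many fixed measurements in finite dimensional spaces.

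## 1. Introduction

We consider identification of the potential $q$ in the model equation
$$-\Delta u+qu=0\quad\text{in }\Omega \tag{1}$$
from measurements on a part of the boundary. Throughout the paper:

- $\Omega\subset\mathbb R^2$ is a bounded simply connected domain with $C^\infty$ boundary, and $\Gamma\subseteq\partial\Omega$ is a nonempty open arc.
- $X$ is a Hilbert space of real or complex functions, continuously embedded in $L^\infty(\Omega)\cap H^s(\Omega)$ for some $s>0$.
- The exact potential $q^\dagger$ lies in $X$, and zero is not a Dirichlet eigenvalue of $-\Delta+q^\dagger$.

Let $H_\Gamma$ be the closure in $H^{1/2}(\partial\Omega)$ of the functions supported in $\Gamma$. If $u_f$ solves (1) with Dirichlet data $f$, the local Dirichlet-to-Neumann map is the symmetric bilinear form $\Lambda_q(f,g)=\langle\partial_nu_f,g\rangle$ on $H_\Gamma$.

The available boundary patterns form a space $\mathcal F$. This is either $H_\Gamma$ or $\operatorname{span}\{f_1,\dots,f_N\}$, where $(f_i)$ is a given sequence with dense span in $H_\Gamma$. The data are a bilinear form $\Lambda^\delta$ with
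$$|\Lambda^\delta(f,g)-\Lambda_{q^\dagger}(f,g)|\le\delta\|f\|_{H^{1/2}}\|g\|_{H^{1/2}},\qquad f,g\in\mathcal F. \tag{2}$$
For states with trace in $\mathcal F$ they define the linear observation equation
$$\mathcal C^\delta u:=\langle\partial_nu,\cdot\rangle-\Lambda^\delta(u|_{\partial\Omega},\cdot)=0\quad\text{in }\mathcal F^*. \tag{3}$$

### 1.1. Examples

**Example 1.** In impedance tomography with a positive conductivity $\gamma\in H^{\sigma+2}(\Omega)$, $\sigma>1$, the Liouville transformation leads to (1) with $q=\Delta\sqrt\gamma/\sqrt\gamma\in X=H^\sigma(\Omega)$. Suppose that $\gamma|_{\partial\Omega}$ and $\partial_n\gamma|_\Gamma$ are known and that $\partial\Omega\setminus\Gamma$ is grounded. Then measurements on $\Gamma$ give $\Lambda_q$, and $\sqrt\gamma$ is obtained from $q$ by solving a Dirichlet problem.

**Example 2.** Recovering a sound speed $c$ at a fixed frequency $\omega_0$ corresponds to $q=-\omega_0^2/c^2$. Neither the frequency nor the contrast has to be small.

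**Example 3.** Discontinuous potentials are admitted. For instance, $X$ may consist of the piecewise constant or piecewise $H^2$ functions on a given finite Lipschitz partition of $\Omega$.

### 1.2. Motivation and main result

Kaltenbacher [12] analysed Tikhonov, Newton and Landweber methods in all-at-once form. As in the reduced setting, the first requires a global minimizer of a generally nonconvex functional. The other two require a good initial guess and a restriction on the nonlinearity, such as the tangential cone condition [7]. For the potential problem, verification of the all-at-once conditions remained open in [12, Section 6.1] even with interior data, and that paper asks how the two formulations compare in real applications. For boundary data, local results were later obtained from range invariance in an enlarged parameter space [13].

In practice, relaxing the model equation is used to avoid local minima [18, 19], although it does not always succeed [17]. We show that for (1), (3) it does succeed, if the states and the norm of the model residual are chosen suitably.

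A *system of states* consists of smooth phases $\Phi_j$, amplitudes $a_j\in L^2(\Omega)$ and bounded operators $G_j$ on $L^2(\Omega)$, $j=1,\dots,J$, together with an equivalent Hilbert norm on $Z=L^2(\Omega)^J$. We require
$$\Delta(e^{\Phi_j}a_j)=0,\qquad-\Delta(e^{\Phi_j}G_jw)=e^{\Phi_j}w\quad\text{for }w\in L^2(\Omega), \tag{4}$$
where $e^{\Phi_j}a_j$ and $e^{\Phi_j}G_jw$ lie in $H^1(\Omega)$ and have traces in $\mathcal F$. The unknown is $\mathbf x=(q,v)\in X\times Z$. It determines the states and their weighted model residuals,
$$u_j=e^{\Phi_j}\big(a_j+G_j(v_j-qa_j)\big),\qquad A(\mathbf x)_j:=e^{-\Phi_j}(-\Delta+q)u_j=v_j+qG_j(v_j-qa_j). \tag{5}$$
Up to sign, $v_j-qa_j$ is a weighted contrast source in the sense of [18].

Only the parameter is regularized. We use a bounded linear operator $R$ from $X$ into a Hilbert space such that
$$\|h\|_X\le\nu\|h\|_{L^2}+\|Rh\|\qquad\text{for all }h\in X. \tag{6}$$
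Typically $R$ is a high-pass filter and $\nu$ measures the resolution. If $\dim X<\infty$, one can take $R=0$. With a weight $\rho>0$ for the model, the Tikhonov functional is
$$\frac\rho2\|A(\mathbf x)\|_Z^2+\frac12\sum_j\|\mathcal C^\delta u_j\|_{\mathcal F^*}^2+\frac\rho2\|Rq\|^2=\frac\rho2\|\mathbf F(\mathbf x)\|^2, \tag{7}$$
where
$$\mathbf F(\mathbf x)=\big(A(\mathbf x),\ \rho^{-1/2}(\mathcal C^\delta u_j)_j,\ Rq\big). \tag{8}$$

**Theorem 1.** *There is a constant $C_*$, depending only on $\Omega,\Gamma,X$, with the following property. Let $M,\nu\ge1$ and $0<c_{tc}\le\frac1{20}$, let $R$ satisfy (6), and let $\tau\ge(M\nu/c_{tc})^{C_*}$. Let $\mathcal F=H_\Gamma$ or $N\ge N_0$, where $N_0$ depends on these choices and on $(f_i)$, but not on $q^\dagger$.*

*Then there is an explicit system of $J\le C_*\tau^2$ states, independent of $q^\dagger$ and of the data, such that whenever*
$$\|q^\dagger\|_X\le M,\qquad\|Rq^\dagger\|\le M,\qquad 0<\rho\le e^{-C_*\tau},\qquad\delta\le\rho,$$
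*the following holds on the closed ball $\mathcal B\subset X\times Z$ of radius $120M$ around zero.*

*(a) The functional (7) is strongly convex on $\mathcal B$. Its minimizer $\mathbf x^\delta=(q^\delta,v^\delta)$ over $\mathcal B$ is its only stationary point in $\mathcal B$, and*
$$\|q^\delta-q^\dagger\|_X\le16\big(\|Rq^\dagger\|+\delta/\rho\big).$$

*(b) For all $\mathbf x,\tilde{\mathbf x}\in\mathcal B$, the tangential cone condition and adjoint range invariance hold:*
$$\|\mathbf F(\tilde{\mathbf x})-\mathbf F(\mathbf x)-\mathbf F'(\mathbf x)(\tilde{\mathbf x}-\mathbf x)\|\le c_{tc}\|\mathbf F(\tilde{\mathbf x})-\mathbf F(\mathbf x)\|, \tag{9}$$
$$\mathbf F'(\tilde{\mathbf x})=\mathbf R_{\mathbf x}^{\tilde{\mathbf x}}\,\mathbf F'(\mathbf x)\quad\text{with}\quad\|\mathbf R_{\mathbf x}^{\tilde{\mathbf x}}-I\|\le c_{tc}. \tag{10}$$

*(c) The Gauss–Newton iteration (14) and the Landweber iterations (15), (16) converge at least linearly to $\mathbf x^\delta$ from every $\mathbf x_0$ with $\|\mathbf x_0\|\le40M$. This includes $\mathbf x_0=(q_0,0)$ for every $q_0$ with $\|q_0\|_X\le M$.*

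The bound $M$ is arbitrary, and the ball does not shrink when the resolution increases. Note that (9) and (10) concern the operator (8), which contains the penalty and, through (3), the data. They are not claimed for the unregularized infinite dimensional problem.

Uniqueness from data on an arc is due to Imanuvilov, Uhlmann and Yamamoto [10]; see also [6] and the recent preprint [20]. The proofs in [6, 10] compare two potentials and do not give an algorithm. Direct reconstruction methods exist for planar data on the whole boundary [5, 15] and for certain partial data in dimension $d\ge3$ [16].

Closest in spirit to our result is the globally convergent fixed point iteration of Alberti and Santacesaria [2], which treats finite dimensional potentials in $d\ge3$ with data on the whole boundary. Convex formulations are known for an approximate model of impedance tomography [14], for conductivities with finitely many unknowns [8] (see also [9]), and under an unverified source condition [1]. We know of no earlier convex least squares formulation for a potential with data on an arbitrary arc.

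Our construction uses Bukhgeim's phases with critical points [5], Isakov's reflection [11], and the normalization of Cauchy transforms at critical points from [10]. Averaging over the critical point is familiar from the full data problem [4].

The difficulty is that the part of the data which carries the values of $q$ is no larger than the quadratic term of the Born series. Smallness of the Green operators therefore does not suffice. We pair the states so that these quadratic terms cancel, recover the linear term by an exact Fourier synthesis, and build the cancellation into the norm of $Z$.

Sections 2, 3 and 4 treat Tikhonov, Gauss–Newton and Landweber regularization under three assumptions. Section 5 constructs the states and verifies these assumptions, which proves Theorem 1. Section 6 compares the result with the reduced formulation, and Section 7 concludes.

**Notation.** For differentiation and convexity, all Hilbert spaces are regarded as real spaces. Integrals and boundary pairings contain no complex conjugation. For $h\in X$ we write $ha=(ha_j)_j\in Z$. Constants $C$ depend only on $\Omega,\Gamma,X$.

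## 2. Tikhonov regularization

Set
$$B(\mathbf x,\mathbf x')=\big(qG_j(v_j'-q'a_j)\big)_j,\qquad K^\delta w=\big(\mathcal C^\delta(e^{\Phi_j}G_jw_j)\big)_j.$$
Then $\mathbf F$ is a quadratic map:
$$\mathbf F(\mathbf x)=\mathbf F(0)+L\mathbf x+\big(B(\mathbf x,\mathbf x),0,0\big),\qquad L(h,v)=\big(v,\ \rho^{-1/2}K^\delta(v-ha),\ Rh\big). \tag{11}$$
The large factor $\rho^{-1/2}$ multiplies only an affine term. This is the feature of the all-at-once formulation on which everything below rests.

### 2.1. Well-definedness and convexity

Let $\mathcal B$ be the closed ball of radius $r$ around zero, and let $\mathcal J=\frac12\|\mathbf F\|^2$.

**Assumption 1.** $\|\mathbf e\|\le7\|L\mathbf e\|$ for all $\mathbf e\in X\times Z$.

**Assumption 2.** $\|B(\mathbf x,\mathbf x')\|_Z\le\beta\|\mathbf x\|\|\mathbf x'\|$ for all $\mathbf x,\mathbf x'$, where $49\beta r\le c_{tc}\le\frac1{20}$.

**Assumption 3.** There is $\mathbf x^\dagger=(q^\dagger,v^\dagger)$ such that $\eta:=\|\mathbf F(\mathbf x^\dagger)\|$ satisfies $\|\mathbf x^\dagger\|+16\eta\le r/3$.

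**Proposition 2.** *Under Assumptions 1 and 2, conditions (9), (10) hold on $\mathcal B$. For $\mathbf x,\tilde{\mathbf x}\in\mathcal B$ and all $\mathbf e$,*
$$\|\mathbf e\|\le8\|\mathbf F'(\mathbf x)\mathbf e\|,\qquad\|\tilde{\mathbf x}-\mathbf x\|\le8\|\mathbf F(\tilde{\mathbf x})-\mathbf F(\mathbf x)\|, \tag{12}$$
$$\|\mathcal J''(\mathbf x)-L^*L\|\le7\beta r,\qquad\tfrac12L^*L\le\mathcal J''(\mathbf x)\le\tfrac32L^*L. \tag{13}$$
*If Assumption 3 also holds, the minimizer $\mathbf x^\delta$ of $\mathcal J$ over $\mathcal B$ is the only stationary point in $\mathcal B$. It satisfies $\|\mathbf x^\delta-\mathbf x^\dagger\|\le16\eta$ and $\|\mathbf x^\delta\|\le r/3$.*

*Proof.* For $\mathbf e=(h,v)$ put $w=B(\mathbf x,\mathbf e)+B(\mathbf e,\mathbf x)$. Then $\mathbf F'(\mathbf x)\mathbf e=L\mathbf e+(w,0,0)$ and $\|w\|\le2\beta r\|\mathbf e\|$. Since $\frac17-2\beta r\ge\frac18$, the first estimate in (12) follows. The second follows because a quadratic map satisfies
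$$\mathbf F(\tilde{\mathbf x})-\mathbf F(\mathbf x)=\mathbf F'\big(\tfrac12(\mathbf x+\tilde{\mathbf x})\big)(\tilde{\mathbf x}-\mathbf x).$$

The left side of (9) is at most $\beta\|\tilde{\mathbf x}-\mathbf x\|^2\le16\beta r\|\mathbf F(\tilde{\mathbf x})-\mathbf F(\mathbf x)\|$. By (12), the Moore–Penrose inverse $\mathbf F'(\mathbf x)^+$ is a left inverse of norm at most 8. Hence (10) holds with
$$\mathbf R_{\mathbf x}^{\tilde{\mathbf x}}-I=\big(\mathbf F'(\tilde{\mathbf x})-\mathbf F'(\mathbf x)\big)\mathbf F'(\mathbf x)^+,$$
whose norm is at most $32\beta r$.

Next,
$$(\mathcal J''(\mathbf x)\mathbf e,\mathbf e)-\|L\mathbf e\|^2=2(v,w)_Z+\|w\|_Z^2+2\big(A(\mathbf x),B(\mathbf e,\mathbf e)\big)_Z.$$
As $\|A(\mathbf x)\|\le r+\beta r^2$, the modulus of the right side is at most
$$6\beta r(1+\beta r)\|\mathbf e\|^2\le7\beta r\|\mathbf e\|^2\le7c_{tc}\|L\mathbf e\|^2.$$
This proves (13).

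Thus $\mathcal J$ is continuous and strongly convex on $\mathcal B$, and has a unique minimizer there. Minimality gives $\|\mathbf F(\mathbf x^\delta)\|\le\eta$, so $\|\mathbf x^\delta-\mathbf x^\dagger\|\le16\eta$ by (12). By Assumption 3 the minimizer is an interior point, hence stationary. Strong convexity excludes other stationary points. ∎

### 2.2. Convergence rates

Theorem 1 has the following consequences.

**Corollary 3.** *Suppose that a bound on $\|q^\dagger\|_X$ is known.*

*(i) If $\dim X<\infty$, there are a finite number $N$ of patterns, a system of states and a weight $\rho$, all independent of $q^\dagger$ and $\delta$, such that $R=0$ gives $\|q^\delta-q^\dagger\|_X\le16\delta/\rho$ for $\delta\le\rho$. In particular, exact data give exact recovery.*

*(ii) Let $X=H^\sigma(\Omega)$ with $\sigma>1$, and let $\mathcal F=H_\Gamma$. There is an a priori parameter choice with $J=O(|\log\delta|^2)$ for which Theorem 1 applies for small $\delta$, and $q^\delta\to q^\dagger$ in $X$ as $\delta\to0$. If $q^\dagger\in H^{\sigma'}(\Omega)$ with $\sigma'>\sigma$, the same choice gives*
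$$\|q^\delta-q^\dagger\|_{H^\sigma}=O\big(|\log\delta|^{-(\sigma'-\sigma)/(\sigma C_*)}\big).$$

*Proof.* (i) All norms on $X$ are equivalent, so (6) holds with $R=0$ and some $\nu$.

(ii) Define $P_\nu h$ by extending $h$ to $\mathbb R^2$ with a universal Sobolev extension operator, keeping the frequencies below $c\nu^{1/\sigma}$, and restricting to $\Omega$. For small fixed $c$ and large $\nu$ we have $\|P_\nu h\|_{H^\sigma}\le\nu\|h\|_{L^2}$. Thus $R=I-P_\nu$ satisfies (6).

These operators are uniformly bounded, so $M$ can be fixed independently of $\nu$. Moreover $Rq^\dagger\to0$ as $\nu\to\infty$, with rate $\nu^{-(\sigma'-\sigma)/\sigma}$ if $q^\dagger\in H^{\sigma'}$. Now apply Theorem 1 with
$$c_{tc}=\tfrac1{20},\qquad\rho=\sqrt\delta,\qquad\tau=\frac{|\log\delta|}{2C_*},\qquad\nu=\frac{\tau^{1/C_*}}{20M}.\qquad∎$$

## 3. The regularized Gauss–Newton method

Linearizing the model in (7), with the regularization held fixed, gives the iteration
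$$\mathbf x_{k+1}=\operatorname*{argmin}_{\mathbf x\in X\times Z}\|\mathbf F(\mathbf x_k)+\mathbf F'(\mathbf x_k)(\mathbf x-\mathbf x_k)\|^2. \tag{14}$$
No damping or projection is used.

**Proposition 4.** *Let Assumptions 1–3 hold and let $\|\mathbf x_0\|\le r/3$. Then the iterates (14) are well defined and stay in $\mathcal B$. The errors $\mathbf e_k=\mathbf x_k-\mathbf x^\delta$ satisfy*
$$\|\mathbf e_{k+1}\|\le8\beta\big(\|\mathbf e_k\|+16\eta\big)\|\mathbf e_k\|\le c_{tc}\|\mathbf e_k\|.$$
*In particular, convergence is quadratic if $\eta=0$.*

*Proof.* Assume inductively that $\|\mathbf e_k\|\le2r/3$, so that $\mathbf x_k\in\mathcal B$. Put $F_k=\mathbf F'(\mathbf x_k)$. By (12), the step is well defined and $\mathbf x_{k+1}=\mathbf x_k-F_k^+\mathbf F(\mathbf x_k)$. We have
$$\mathbf F(\mathbf x_k)=\mathbf F(\mathbf x^\delta)+F_k\mathbf e_k-\big(B(\mathbf e_k,\mathbf e_k),0,0\big),\qquad\mathbf F'(\mathbf x^\delta)^*\mathbf F(\mathbf x^\delta)=0.$$
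Therefore
$$\mathbf e_{k+1}=F_k^+\big(B(\mathbf e_k,\mathbf e_k),0,0\big)-(F_k^*F_k)^{-1}\big(F_k-\mathbf F'(\mathbf x^\delta)\big)^*\mathbf F(\mathbf x^\delta).$$
The two terms are bounded by $8\beta\|\mathbf e_k\|^2$ and $128\beta\eta\|\mathbf e_k\|$. Since $\|\mathbf e_k\|+16\eta\le r$, the induction closes. ∎

Consequently $O(\log|\log\delta|)$ steps suffice to attain the rate in Corollary 3(ii).

## 4. Landweber iteration

We consider the plain iteration
$$\mathbf x_{k+1}=\mathbf x_k-\mu\,\mathbf F'(\mathbf x_k)^*\mathbf F(\mathbf x_k),\qquad0<\mu\le\tfrac23\|L\|^{-2}, \tag{15}$$
and a version with a fixed preconditioner,
$$\mathbf x_{k+1}=\mathbf x_k-(L^*L)^{-1}\mathbf F'(\mathbf x_k)^*\mathbf F(\mathbf x_k). \tag{16}$$

**Proposition 5.** *Let Assumptions 1–3 hold and let $\|\mathbf x_0\|\le r/3$. Then both iterations stay in $\mathcal B$. Each step multiplies $\|\mathbf x_k-\mathbf x^\delta\|$ by at most $1-\mu/98$ for (15), and by at most $7c_{tc}$ for (16).*

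*Proof.* Assume again that $\|\mathbf e_k\|\le2r/3$. Then $\mathbf F'(\mathbf x_k)^*\mathbf F(\mathbf x_k)=H_k\mathbf e_k$, where $H_k$ is the mean of $\mathcal J''$ over the segment from $\mathbf x^\delta$ to $\mathbf x_k$. By (13) and Assumption 1,
$$\tfrac\mu{98}I\le\mu H_k\le I,\qquad\|I-(L^*L)^{-1}H_k\|\le49\cdot7\beta r\le7c_{tc}.$$
Both claims follow by induction. ∎

### 4.1. Comparison of implementation

A reduced Landweber step solves (1) with the current potential. This is impossible when an iterate has a zero Dirichlet eigenvalue, as may happen in Example 2.

A step of (15) applies the data, the operators $G_j$, their adjoints and fixed Riesz maps. For $\mathcal F=H_\Gamma$, each $G_j$ consists of two Cauchy transforms, a rank two correction and a reflection. Finitely many patterns add a harmonic correction. No equation containing the current potential is solved.

The admissible step size in (15) is small when $\rho$ is small. Iteration (16) avoids this by inverting one fixed linear operator, whereas (14) solves a new linear least squares problem in each step.

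## 5. Verification of the convergence conditions

### 5.1. Construction of the states

We write points of the plane as $z=z_1+iz_2$. We may assume $s<\frac12$, so that extension by zero maps $X$ boundedly into $H^s(\mathbb R^2)$. Put $\varepsilon=s/100$.

Fix a smooth convex domain in $\{|z|<\frac12,\ z_2>0\}$ whose boundary meets the real axis in a nondegenerate interval. It is mapped onto $\Omega$ by a conformal map $\kappa$, which extends to a diffeomorphism of the closures [3]. After composition with a conformal automorphism, $\kappa^{-1}(\partial\Omega\setminus\Gamma)$ lies in the interior of that interval.

The substitutions $u\mapsto u\circ\kappa$ for states and $q\mapsto|\kappa'|^2\,q\circ\kappa$ for potentials and sources preserve (1) and $\Lambda_q$. We transport the norms of $X$ and $H_\Gamma$. This only multiplies $\nu$ in (6) by a constant, which is absorbed in $C_*$. Hence we may assume that
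$$\Omega\subset\{|z|<\tfrac12,\ z_2>0\},$$
and that every $H^{1/2}$ function vanishing on $\partial\Omega\cap\mathbb R$ belongs to $H_\Gamma$. Until Section 5.4 we take $\mathcal F=H_\Gamma$.

Let $\lambda\ge2$ and $\tau\ge64\lambda^2$. We write $\alpha\lesssim\alpha'$, or $\alpha=O(\alpha')$, if $|\alpha|\le C\lambda^{C}\alpha'$. In the end $\tau$ will exceed a large power of $\lambda$.

For $k\in\mathbb Z^2$ and $l\in\{0,1\}$ define
$$\Psi_{k,l}(z)=\frac\tau3z^3+\frac{k_1}2z^2+(k_2+l)z,\qquad\Phi_{k,l}=\tfrac12\Psi_{k,l},\qquad E_{k,l}=e^{i\operatorname{Im}\Psi_{k,l}}. \tag{17}$$
Let $\mathcal I$ be the set of $k$ for which $\Psi_{k,0}'$ has a zero $p$ with $|p|\le2$ and $\operatorname{Im}p\ge1/(2\lambda)$. For such $k$,
$$\Psi_{k,l}'(z)=\tau(z-p)(z-\bar p)+l,\qquad|k_1|,|k_2|\le4\tau.$$
The states are indexed by $j=(k,l)\in\mathcal I\times\{0,1\}$, so $J\le C\tau^2$. We omit the index when it is fixed.

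Let $D=\{|z|<3\}$ and $t=\tau^{-1/2}$, and fix $\chi\in C_c^\infty(D)$ equal to one on the unit disc. Let $\partial^{-1}$ and $\bar\partial^{-1}$ denote convolution with $1/(\pi\bar z)$ and $1/(\pi z)$. These operators are bounded from $L^2(D)$ to $H^1(D)$, from $H_0^1(D)$ to $H^2(D)$, and from $L^m(D)$ to $L^2(D)$ for every $m>1$.

For $U\in L^2(D)$, let $\mathcal NU=U-\alpha_0-\alpha_1\bar z$, with the constants chosen so that $\mathcal NU$ has mean zero on the discs of radius $t$ around $p$ and $\bar p$. The constants are bounded by $C\lambda$ times the larger modulus of the two means of $U$. Note that $\mathcal N$ does not depend on $l$.

For $w\in L^2$ supported in the unit disc put
$$G^0w=-\tfrac14\,\bar\partial^{-1}\big(\chi\bar E\,\mathcal N\partial^{-1}(Ew)\big). \tag{18}$$
Since $e^{-\Phi}\Delta e^\Phi=4\bar E\,\partial E\,\bar\partial$ as operators, we have $-\Delta(e^\Phi G^0w)=e^\Phi w$ in the unit disc.

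Write $f^*(z)=f(\bar z)$. The phases have real coefficients, so $E^*=\bar E$ and $(e^\Phi)^*=e^\Phi\bar E$. For $w\in L^2(\Omega)$, extended by zero, define on $\Omega$
$$a=1-\bar E,\qquad Gw=G^0w-\bar E\,(G^0w)^*.$$
Then $e^\Phi a=e^\Phi-(e^\Phi)^*$ and $e^\Phi Gw=e^\Phi G^0w-(e^\Phi G^0w)^*$. Both vanish on the real axis, and the reflected terms are harmonic in $\Omega$. Thus (4) holds, with traces in $H_\Gamma$.

The same construction with $-\Psi$ in place of $\Psi$ gives the amplitude $b=1-E$ and an operator $\tilde G$, which satisfy (4) with the phase $-\Phi$. They will provide test functions. Both $G$ and $\tilde G$ are bounded from $L^2(\Omega)$ to $H^2(\Omega)$. Since $|k|\le C\tau$,
$$\begin{gathered}\|a\|_{L^2}+\|b\|_{L^2}\le C,\qquad\|e^\Phi a\|_{H^1}+\|e^{-\Phi}b\|_{H^1}\le e^{C\tau},\\ \|e^\Phi Gw\|_{H^1}+\|e^{-\Phi}\tilde Gw\|_{H^1}\le e^{C\tau}\|w\|_{L^2}.\end{gathered} \tag{19}$$

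**Lemma 6.** *The operator norms of $G_j$ and $\tilde G_j$ on $L^2(\Omega)$ are $O(\tau^{-1+\varepsilon})$.*

*Proof.* Let $d(z)=\min(|z-p|,|z-\bar p|)$ and $d_t=d+t$. Choose a real cutoff $\theta$, independent of $l$, with $\theta=1$ for $d\le t$, $\theta=0$ for $d\ge2t$, and $|\nabla^m\theta|\le Ct^{-m}$ for $m\le2$.

We have $|(z-p)(z-\bar p)|\ge d/(2\lambda)$. As $\tau\ge64\lambda^2$, this gives $|\Psi'|\ge\tau d/(4\lambda)$ where $d\ge t$. Put $\omega=2(1-\theta)/\Psi'$. Using $t^2=1/\tau$, we obtain on $D$
$$|\nabla^m\omega|\lesssim\tau^{-1}d_t^{-1-m},\qquad|\nabla^m\theta|\lesssim\tau^{-1}d_t^{-2-m},\qquad m\le2. \tag{20}$$

From $\partial\bar E=-\frac12\Psi'\bar E$ and $\bar\partial\bar E=\frac12\overline{\Psi'}\bar E$ we get, for $W\in H_0^1(D)$,
$$\begin{aligned}\bar EW&=-\partial(\bar E\omega W)+\bar E\,Q_1W,&\qquad Q_1W&=\theta W+\partial(\omega W),\\ \bar EW&=\bar\partial(\bar E\bar\omega W)+\bar E\,Q_2W,&Q_2W&=\theta W-\bar\partial(\bar\omega W).\end{aligned} \tag{21}$$
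By (20),
$$|Q_1W|+|Q_2W|\lesssim\tau^{-1}\big(d_t^{-2}|W|+d_t^{-1}|\nabla W|\big). \tag{22}$$

Now $d_t^{-m}\le\tau^{\varepsilon/2}d^{-m+\varepsilon}$ for $m=1,2$, and $H^1(D)$ embeds in every Lebesgue space with finite exponent. Hölder's inequality therefore gives, for some $m_0>1$ depending only on $\varepsilon$,
$$\|\omega W\|_{L^2}+\|Q_1W\|_{L^{m_0}}+\|Q_2W\|_{L^{m_0}}\lesssim\tau^{-1+\varepsilon/2}\|W\|_{H^1}.$$
We apply the Cauchy transforms to (21), integrate its first line, and also take complex conjugates. This yields
$$\|\partial^{-1}(E^{\pm1}W)\|_{L^2(D)}+\|\bar\partial^{-1}(E^{\pm1}W)\|_{L^2(D)}+\Big|\int\bar EW\Big|\lesssim\tau^{-1+\varepsilon/2}\|W\|_{H^1}. \tag{23}$$

By the embedding $H^1(D)\subset L^{2/\varepsilon}(D)$, a mean of $U$ over a disc of radius $t$ is at most $C\tau^{\varepsilon/2}\|U\|_{H^1}$. Hence
$$\|\chi\,\mathcal N\partial^{-1}(Ew)\|_{H^1}\lesssim\tau^{\varepsilon/2}\|w\|_{L^2}.$$
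Together with (23), this gives $\|G^0w\|_{L^2(D)}\lesssim\tau^{-1+\varepsilon}\|w\|_{L^2}$, and so the bound for $G$. The sign of $\Psi$ played no role, so the same bound holds for $\tilde G$. ∎

### 5.2. Cancellation of the quadratic terms

For $h,h'\in X$ define
$$S_j(h,h')=\int_\Omega b_jh\,G_j(a_jh'),\qquad\tilde S_j(h,h')=\int_\Omega a_jh\,\tilde G_j(b_jh').$$
These forms will be summed with coefficients of total size $O(\tau)$, so Lemma 6 is not enough. The next lemma gains the missing power.

**Lemma 7.** *For $k\in\mathcal I$ and $h,h'\in X$,*
$$|(S_{k,0}-S_{k,1})(h,h')|+|(\tilde S_{k,0}-\tilde S_{k,1})(h,h')|\lesssim\tau^{-1-\varepsilon}\|h\|_X\|h'\|_X.$$

*Proof.* We treat $S$; the proof for $\tilde S$ is obtained by changing the sign of $\Psi$. Extend $h,h'$ by zero. Substituting $z\mapsto\bar z$ in the reflected part of $G$ gives $S_{k,l}(h,h')=\Sigma_l(h+h^*,h')$, where
$$\Sigma_l(f,g)=\int(1-E)f\;G^0\big((1-\bar E)g\big).$$
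By the proof of Lemma 6, for $f,g$ supported in the unit disc,
$$|\Sigma_l(f,g)|\lesssim\tau^{-1+\varepsilon}\|f\|_{L^2}\|g\|_{L^2}. \tag{24}$$

First let $f,g$ be compactly supported in the unit disc, with $C^2$ norms at most one. Put
$$U_0=\bar\partial^{-1}f,\qquad U_1=\bar\partial^{-1}(Ef),\qquad V_0=\partial^{-1}g,\qquad V_1=\partial^{-1}(Eg).$$
Transposing the outer Cauchy transform in (18) gives
$$4\Sigma_l(f,g)=\int\chi\bar E\,(U_0-U_1)(\mathcal NV_1-\mathcal NV_0).$$

The functions $U_0$ and $\mathcal NV_0$ do not depend on $l$, and their $C^2(D)$ norms are $O(1)$. By (23), the $L^2(D)$ norms of $U_1$ and $V_1$ are $O(\tau^{-1+\varepsilon})$. By Cauchy–Schwarz on the two discs, the affine function $\ell=V_1-\mathcal NV_1$ has coefficients $O(\tau^{-1/2+\varepsilon})$. Finally, (22) gives
$$\|Q_1W\|_{L^2}+\|Q_2W\|_{L^2}\lesssim\tau^{-1/2}\|W\|_{C^1}.$$
We estimate the four products in turn.

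*The product $U_0\,\mathcal NV_0$.* Let $W=\chi U_0\,\mathcal NV_0$. Because $\mathcal NV_0$ has mean zero on both discs, $|W|\lesssim d_t$. By (20),
$$|Q_1W|\lesssim\tau^{-1}d_t^{-1},\qquad|\nabla Q_1W|\lesssim\tau^{-1}d_t^{-2}.$$
Using (21) twice and then (22), we find
$$\Big|\int\bar EW\Big|=\Big|\int\bar E\,Q_1^2W\Big|\lesssim\tau^{-2}\int_Dd_t^{-3}\lesssim\tau^{-3/2}.$$

*The product $U_1\,\mathcal NV_1$.* By Cauchy–Schwarz, its contribution is $O(\tau^{-3/2+2\varepsilon})$.

*The product $U_0\,\mathcal NV_1$.* By (23), $\int\chi\bar EU_0\ell=O(\tau^{-3/2+2\varepsilon})$. The first line of (21) with $W=\chi U_0$, together with $\partial V_1=Eg$, gives
$$\int\chi\bar EU_0V_1=\int\omega U_0g+\int\bar E\,(Q_1W)V_1=\int\omega U_0g+O(\tau^{-3/2+\varepsilon}).$$

*The product $U_1\,\mathcal NV_0$.* The second line of (21) with $W=\chi\mathcal NV_0$, together with $\bar\partial U_1=Ef$, gives in the same way
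$$\int\chi\bar EU_1\,\mathcal NV_0=-\int\bar\omega f\,\mathcal NV_0+O(\tau^{-3/2+\varepsilon}).$$

Altogether,
$$4\Sigma_l(f,g)=\int\omega U_0g-\int\bar\omega f\,\mathcal NV_0+O(\tau^{-5/4}).$$
In these two integrals only $\omega$ depends on $l$. Since $\Psi_{k,1}'-\Psi_{k,0}'=1$, the two versions of $\omega$ differ by $O(\tau^{-2}d_t^{-2})$, whose integral over $D$ is $O(\tau^{-2}\log\tau)$. Hence
$$|(\Sigma_0-\Sigma_1)(f,g)|\lesssim\tau^{-5/4}\|f\|_{C^2}\|g\|_{C^2}. \tag{25}$$

Now let $\|h\|_X,\|h'\|_X\le1$, and mollify $f=h+h^*$ and $g=h'$ at the scale $\frac14\tau^{-1/48}$. The $L^2$ errors are at most $C\tau^{-s/48}$, and the mollified functions have $C^2$ norms at most $C\tau^{1/16}$. We apply (24) to the errors and (25) to the mollified functions. The result is
$$|(\Sigma_0-\Sigma_1)(f,g)|\lesssim\tau^{-1+\varepsilon-s/48}+\tau^{-9/8}\lesssim\tau^{-1-\varepsilon}.\qquad∎$$

### 5.3. Synthesis of the linear term

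Given coefficient functions $c_k$ on $\Omega$, we define $T:L^2(\Omega)^J\to L^2(\Omega)$ by
$$(Tw)(\zeta)=\sum_{k\in\mathcal I}c_k(\zeta)\Big(\int_\Omega b_{k,0}w_{k,0}-\int_\Omega b_{k,1}w_{k,1}\Big). \tag{26}$$

**Lemma 8.** *The $c_k$ can be chosen so that, uniformly in $\zeta\in\Omega$,*
$$\sum_{k\in\mathcal I}|c_k(\zeta)|^2\lesssim1,\qquad\sum_{k\in\mathcal I}|c_k(\zeta)|\lesssim\tau,$$
*and, for all $h\in X$,*
$$\|T(ha)-h\|_{L^2}\le\big(C\lambda^{-s}+O(\tau^{-1})\big)\|h\|_X.$$

*Proof.* Put $c_k(\zeta)=0$ if $\operatorname{Im}\zeta<2/\lambda$. Otherwise let $\varphi_\zeta(z)=\lambda^2\varphi(\lambda(z-\zeta))$, where $\varphi$ is a fixed mollifier supported in the unit disc. Then $\varphi_\zeta$ is supported in $\{|z|<1,\ z_2\ge1/\lambda\}$.

The map $\Theta(z)=(z_1z_2,z_2)$ is a diffeomorphism of the upper half plane with Jacobian $z_2$, and
$$E_{k,0}(z)=e^{i\tau\operatorname{Im}z^3/3}\,e^{ik\cdot\Theta(z)},\qquad E_{k,1}=e^{iz_2}E_{k,0}.$$
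Consider the function on $(-\pi,\pi)^2$ which has the value
$$\frac{\varphi_\zeta(z)\,e^{-i\tau\operatorname{Im}z^3/3}}{e^{iz_2}-1}$$
at $\Theta(z)$, for $z$ in the upper half of the unit disc, and which vanishes elsewhere. It is smooth and compactly supported. Its Fourier coefficients are
$$c_k(\zeta)=\frac1{4\pi^2}\int\varphi_\zeta(z)\,\frac{z_2}{e^{iz_2}-1}\,\bar E_{k,0}(z)\,dz_1dz_2,\qquad k\in\mathbb Z^2.$$
Parseval's identity gives the first bound. Cauchy–Schwarz and $\#\mathcal I\le C\tau^2$ give the second.

For $z\in\Omega$ we evaluate the Fourier series at $\Theta(z)$ and at $-\Theta(z)$. The latter point lies in the lower half of the square, so
$$\sum_{k\in\mathbb Z^2}c_kE_{k,0}(z)=\frac{\varphi_\zeta(z)}{e^{iz_2}-1},\qquad\sum_{k\in\mathbb Z^2}c_k\bar E_{k,0}(z)=0.$$
Since $ab=2-E-\bar E$, we obtain the exact identity
$$\sum_{k\in\mathbb Z^2}c_k\,(a_{k,0}b_{k,0}-a_{k,1}b_{k,1})=\varphi_\zeta\quad\text{on }\Omega. \tag{27}$$

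Let $k\notin\mathcal I$. Each of the two zeros $p_1,p_2$ of $\Psi_{k,0}'$ has modulus greater than 2 or imaginary part less than $1/(2\lambda)$. On $\operatorname{supp}\varphi_\zeta$ we therefore have $1+|p_m|\lesssim|z-p_m|$ for $m=1,2$, and so
$$\tau+|k|\le\tau(1+|p_1|)(1+|p_2|)\lesssim|\Psi_{k,0}'(z)|.$$
The derivatives of $\Psi_{k,0}'$ are bounded there by $C(\tau+|k|)$. Three integrations by parts give $|c_k|\lesssim(\tau+|k|)^{-3}$. The terms with $k\notin\mathcal I$ thus contribute $O(\tau^{-1})$ to (27), and
$$T(ha)(\zeta)=\int_\Omega h\varphi_\zeta+O(\tau^{-1})\|h\|_X\qquad\text{if }\operatorname{Im}\zeta\ge2/\lambda.$$
The $L^2$ error of mollification is at most $C\lambda^{-s}\|h\|_X$. The $L^2$ norm of $h$ on the remaining strip is at most $C\lambda^{-1/2}\|h\|_{L^\infty}$. ∎

### 5.4. Finitely many boundary patterns

Let $\pi_N$ be the orthogonal projection of $H_\Gamma$ onto $\operatorname{span}\{f_1,\dots,f_N\}$. From each of the functions
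$$u=e^{\Phi_j}a_j,\quad e^{\Phi_j}G_jw,\quad e^{-\Phi_j}b_j,\quad e^{-\Phi_j}\tilde G_jw$$
we subtract the harmonic extension of $(I-\pi_N)u|_{\partial\Omega}$. This defines modified $a_j,G_j,b_j,\tilde G_j$, which satisfy (4) with traces in $\mathcal F$.

For fixed $\tau,\lambda$ and $\|w\|_{L^2}\le1$, the original functions are bounded in $H^2(\Omega)$, so their traces form a precompact subset of $H_\Gamma$. The corrections therefore tend to zero in $H^1(\Omega)$ as $N\to\infty$, uniformly in $j$ and $w$.

Since $X\subset L^\infty$, the forms $S_j,\tilde S_j$ and the operator $h\mapsto T(ha)$ converge in norm as well. Hence there is an $N_0$, independent of $q^\dagger$, such that (19) and the statements of Lemmas 6–8 hold for the modified objects, with doubled constants, whenever $N\ge N_0$. Only these statements and (4) are used from now on.

### 5.5. Proof of Theorem 1

Write $|w|^2=\sum_j\|w_j\|_{L^2}^2$. By Lemma 8 and (19), $\|Tw\|_{L^2}\lesssim|w|$. We complete the system of states by the norm
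$$\|w\|_Z^2=\nu^2\|Tw\|_{L^2}^2+\tau^{-1}|w|^2. \tag{28}$$
Thus $|w|\le\tau^{1/2}\|w\|_Z$ and $\|w\|_Z\lesssim\nu|w|$. We fix $\lambda=(C\nu)^{1/s}$, with $C$ so large that the term of order $\lambda^{-s}$ in Lemma 8 is at most $1/(8\nu)$.

*Step 1: the bilinear term.* Split $B(\mathbf x,\mathbf x')=w^1-w^2$, where $w_j^1=qG_jv_j'$ and $w_j^2=qG_j(q'a_j)$. By Lemma 6 and $J\le C\tau^2$,
$$\|w^1\|_Z\lesssim\nu\tau^{-1/2+\varepsilon}\|q\|_X\|v'\|_Z,\qquad\tau^{-1/2}|w^2|\lesssim\tau^{-1/2+\varepsilon}\|q\|_X\|q'\|_X.$$
Furthermore $Tw^2=\sum_{k\in\mathcal I}c_k\,(S_{k,0}-S_{k,1})(q,q')$. Lemmas 7 and 8 give $\|Tw^2\|_{L^2}\lesssim\tau^{-\varepsilon}\|q\|_X\|q'\|_X$. Therefore
$$\|B(\mathbf x,\mathbf x')\|_Z\lesssim\nu\tau^{-\varepsilon}\|q\|_X\|\mathbf x'\|. \tag{29}$$

*Step 2: the quantity controlled by the observation.* For $C_*$ large, Lemma 6 shows that $w\mapsto\tilde G_j(q^\dagger w)$ has norm at most $\frac12$. So the equation
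$$b_j^\dagger=b_j-\tilde G_j(q^\dagger b_j^\dagger)$$
has a solution, with $\|b_j^\dagger\|_{L^2}\le C$ and $\|b_j^\dagger-b_j\|_{L^2}\lesssim M\tau^{-1+\varepsilon}$. The function $y_j=e^{-\Phi_j}b_j^\dagger$ solves (1) with $q=q^\dagger$. Its trace $g_j$ lies in $\mathcal F$ and has norm at most $Me^{C\tau}$.

Let $\mathcal C^0$ and $K^0$ be the operators belonging to exact data. For $u=e^{\Phi_j}G_jw$, Green's formula and the symmetry of $\Lambda_{q^\dagger}$ give
$$-(\mathcal C^0u)(g_j)=\int_\Omega y_j(-\Delta+q^\dagger)u=\int_\Omega b_j^\dagger(w+q^\dagger G_jw)=:t_j(w). \tag{30}$$
Define $T^\dagger$ by (26), with $t_j(w_j)$ in place of $\int b_jw_j$. This operator depends on $q^\dagger$ and is used only in the proof. We have
$$t_j(w)-\int_\Omega b_jw=-\int_\Omega w\,\tilde G_j(q^\dagger b_j^\dagger)+\int_\Omega b_j^\dagger q^\dagger G_jw.$$
The right side is $O(M\tau^{-1+\varepsilon}\|w\|_{L^2})$. For $w=ha_j$, replacing $b_j^\dagger$ by $b_j$ shows that it equals
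$$-\tilde S_j(h,q^\dagger)+S_j(q^\dagger,h)+O\big(M^2\tau^{-2+2\varepsilon}\|h\|_X\big).$$
Lemmas 7 and 8 now yield
$$\begin{aligned}\|(T^\dagger-T)v\|_{L^2}&\lesssim M\tau^{-1/2+\varepsilon}\|v\|_Z,\\ \|(T^\dagger-T)(ha)\|_{L^2}&\lesssim M^2\tau^{-\varepsilon}\|h\|_X.\end{aligned} \tag{31}$$

*Step 3: choice of $C_*$.* The constants hidden in $\lesssim$ are polynomial in $\lambda$, hence in $\nu$. Since $M\nu/c_{tc}\ge20$, we can choose $C_*$ so large that $\tau\ge(M\nu/c_{tc})^{C_*}$ implies $\tau\ge\max(64\lambda^2,M,\nu)$ and, by (29), (31) and Lemma 8,
$$\|B(\mathbf x,\mathbf x')\|_Z\le\beta\|q\|_X\|\mathbf x'\|\qquad\text{with }\beta=\frac{c_{tc}}{49\cdot120M}, \tag{32}$$
$$\nu\|T^\dagger v\|_{L^2}\le2\|v\|_Z,\qquad\nu\|T^\dagger(ha)-h\|_{L^2}\le\tfrac14\|h\|_X. \tag{33}$$
In particular, Assumption 2 holds with $r=120M$.

Let $\mathbf e=(h,v)$ and $w=v-ha$. By (30), (19) and (2), there is a constant $C_1$, independent of $C_*$, such that
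$$\nu\|T^\dagger w\|_{L^2}\le e^{C_1\tau}\|K^0w\|,\qquad\|(K^\delta-K^0)w\|\le\tfrac14\delta e^{C_1\tau}\|\mathbf e\|.$$
We may also assume that the states (5) of every $\mathbf x$ with $\|\mathbf x\|\le2M$ satisfy $\sum_j\|u_j\|_{H^{1/2}(\partial\Omega)}^2\le e^{2C_1\tau}$.

We finally require $C_*\ge2C_1$. Then $e^{C_1\tau}\le\rho^{-1/2}$, and $\delta\le\rho$ gives
$$\nu\|T^\dagger(v-ha)\|_{L^2}\le\rho^{-1/2}\|K^\delta(v-ha)\|+\tfrac14\|\mathbf e\|. \tag{34}$$

*Step 4: Assumption 1.* By (6) and (33),
$$\|h\|_X\le\nu\|T^\dagger(v-ha)\|_{L^2}+2\|v\|_Z+\tfrac14\|h\|_X+\|Rh\|.$$
Adding $\|v\|_Z$ and using (34), we get
$$\|\mathbf e\|\le\rho^{-1/2}\|K^\delta(v-ha)\|+3\|v\|_Z+\|Rh\|+\tfrac12\|\mathbf e\|.$$
Hence $\|\mathbf e\|\le2\sqrt{11}\,\|L\mathbf e\|\le7\|L\mathbf e\|$.

*Step 5: Assumption 3.* By (32), the map $v\mapsto-B((q^\dagger,v),(q^\dagger,v))$ is an affine contraction with constant $\beta M\le\frac12$. Its fixed point satisfies $\|v^\dagger\|_Z\le\frac12(M+\|v^\dagger\|_Z)$. Thus $\mathbf x^\dagger=(q^\dagger,v^\dagger)$ has norm at most $2M$, and $A(\mathbf x^\dagger)=0$.

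The corresponding states solve (1) with $q^\dagger$, so $\mathcal C^0u_j^\dagger=0$. By (2) and Step 3,
$$\eta\le\|Rq^\dagger\|+\rho^{-1/2}\delta e^{C_1\tau}\le\|Rq^\dagger\|+\delta/\rho\le2M.$$
Consequently $\|\mathbf x^\dagger\|+16\eta\le34M\le r/3$.

Assumptions 1–3 hold, and Theorem 1 follows from Propositions 2, 4 and 5. ∎

## 6. Further remarks on the comparison with the reduced version

The reduced functional, with a fixed Hilbert norm on the data, has no property comparable to Theorem 1(a).

**Proposition 9.** *Let $X$ contain the real functions in $C_c^\infty(\Omega)$. Let $\mathcal E$ be a bounded injective linear map from the bounded bilinear forms on $H_\Gamma$ into a Hilbert space. Then $\mathcal J_{\rm red}(q)=\frac12\|\mathcal E(\Lambda_q-\Lambda_0)\|^2$ is not convex on any ball around zero in $X$.*

*Proof.* Let $D_q$ be the inverse of $-\Delta+q$ with Dirichlet conditions. The map $q\mapsto\Lambda_q$ is analytic near zero, with
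$$\Lambda_q'[h](f,g)=\int hu_fu_g,\qquad\Lambda_q''[h,h](f,g)=-2\int hu_f\,D_q(hu_g).$$
Fix a real $\phi\in C_c^\infty(\Omega)\setminus\{0\}$. Put $q=\alpha\phi^2$ with small $\alpha>0$, and $h_m=\phi\cos(mz_1)$.

For $f,g$ in the unit ball of $H_\Gamma$, interior regularity bounds all derivatives of $u_f,u_g$ on $\operatorname{supp}\phi$. Hence $\|\Lambda_q'[h_m]\|=O(m^{-2})$ as $m\to\infty$. Moreover,
$$(-\Delta+q)(m^{-2}h_mu_g)-h_mu_g=\tfrac2m\sin(mz_1)\,\partial_1(\phi u_g)+\tfrac1{m^2}\cos(mz_1)\,(-\Delta+q)(\phi u_g).$$
The right side is $O(m^{-3})$ in $H^2(\Omega)^*$. By elliptic regularity and duality, $D_q(h_mu_g)=m^{-2}h_mu_g+O(m^{-3})$ in $L^2$.

It follows that $m^2\Lambda_q''[h_m,h_m]\to-\Lambda_q'[\phi^2]$ in norm, and so
$$m^2\mathcal J_{\rm red}''(q)[h_m,h_m]\to-\big(\mathcal E(\Lambda_q-\Lambda_0),\mathcal E\Lambda_q'[\phi^2]\big)=-\alpha\|\mathcal E\Lambda_0'[\phi^2]\|^2+O(\alpha^2).$$
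For real $f\ne0$ we have $\Lambda_0'[\phi^2](f,f)=\int\phi^2u_f^2>0$, because $u_f$ is harmonic and not identically zero. The limit is therefore negative for all small $\alpha>0$. ∎

Pointwise limits of convex functions are convex. For $q^\dagger=0$, reduced Tikhonov functionals with this misfit and a fixed finite penalty therefore cannot remain convex on a fixed ball as the noise and the regularization parameter tend to zero. The all-at-once functionals of Corollary 3(ii) do remain convex, on balls of fixed and arbitrarily large radius.

The relaxation of the model enters in (34). Enforcing the model exactly corresponds to giving its residual infinite weight. Theorem 1 instead takes a small weight, lying between the noise level and $e^{-C_*\tau}$.

## 7. Conclusions and outlook

For a potential in a smooth simply connected planar domain, data on any arc admit an all-at-once Tikhonov functional that is strongly convex on a ball of prescribed size, provided that the noise is small enough. The standard nonlinearity conditions hold there for the regularized operator. The Gauss–Newton and Landweber iterations need an a priori bound, but no close initial guess.

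The result is asymptotic. The admissible noise level is exponentially small in a power of $M\nu$, the exponent in the logarithmic rate has not been optimized, and the number $N_0$ of patterns comes from a compactness argument. We have not tested the method numerically.

Natural next steps are a quantitative bound for $N_0$, electrode models with an insulated inaccessible boundary, multiply connected domains, and data on an arbitrary patch in three dimensions.
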